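# When agents choose from one fixed partition: a tight cube-root guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** Indivisible items are divided into $n$ parts. Then $n$ agents with additive non-negative valuations arrive one by one, and each takes a favorite remaining part. If every item is worth at most $1$, discrepancy theory gives a partition that keeps each agent within $O(\sqrt n)$ of her proportional share. Gupta, Jain, Seetharaman and Zehavi asked whether rational choice allows one to beat this bound. Their general guarantees do so by rebundling the items between arrivals, with an arrival order that is known or chosen in advance.

We settle the question for a partition that is fixed once and for all: the optimal worst-case loss is $\Theta(n^{1/3})$. For every instance we compute, in expected polynomial time, one partition that gives every agent proportionality up to $O(n^{1/3})$ items under every arrival order and every way of breaking ties. A matching lower bound holds for binary valuations and a known order, with ties broken adversarially. If the order is unknown, a loss of $\Omega((n/\log n)^{1/5})$ can be forced even when all values lie in $[1/4,1]$ and no agent is indifferent between any two sets of items.

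## 1 Introduction

An instance of fair division consists of agents $[n]$, indivisible items $[m]$, and an additive non-negative valuation $v_i$ for each agent $i$. Her *proportional share* is $\mathsf{PROP}_i=v_i([m])/n$. A set $B$ is *proportional up to $d$ items* (PROP$d$) for her if $v_i(B\cup Z)\ge \mathsf{PROP}_i$ for some set $Z$ of at most $d$ items. When item values lie in $[0,1]$, this implies $v_i(B)\ge\mathsf{PROP}_i-d$.

A designer who assigns the parts can achieve PROP1 by Round-Robin. Gupta, Jain, Seetharaman and Zehavi [GJSZ26] introduced a model in which the designer only prepares the parts, and the agents choose. Knowing the valuations, the designer fixes a partition $(P_1,\dots,P_n)$ of the items. In a *run*, the agents arrive in some order, and each takes an available part of highest value to her, breaking ties arbitrarily. An agent's *loss* is her proportional share minus the value she obtains.

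One safe strategy is to make every part good for every agent. For values in $[0,1]$ this gives loss $O(\sqrt n)$ [DS03, MS22], and no better bound holds for all parts at once [GJSZ26]. The central question of [GJSZ26] is whether the agents' rationality can be used to reach $o(\sqrt n)$. They also ask whether some instance and arrival order force a loss of $\omega(1)$.

They obtain loss $O(\log n)$ in a relaxed, *dynamic* model, in which the remaining items are rebundled between arrivals. There the designer must either choose the order, or know it and assume positive values or large shares. For the original *static* model on general instances, we know of no earlier bound below $O(\sqrt n)$, even for a known order.

### 1.1 Our contribution

We answer both questions for the static model, with bounds that match up to a constant factor.

#### One partition for all orders

**Theorem 1.1.** *For every instance with additive non-negative valuations there is a partition such that, in every run, every agent receives a part that is PROP$d$ for her, where $d=O(n^{1/3})$. The partition can be computed in expected polynomial time. In particular, if values lie in $[0,1]$, every agent $i$ receives at least $\mathsf{PROP}_i-O(n^{1/3})$.*

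The theorem makes no assumption on shares, ties or the number of items. It also implies that every Pareto optimal assignment of these parts, one to each agent, is PROP$d$. Indeed, in such an assignment every group of agents has a member who holds a favorite among the group's parts, since otherwise the group could trade along a cycle. So the assignment is the outcome of a run.

#### A matching lower bound

**Theorem 1.2.** *For every sufficiently large $n$ there are an instance with binary valuations and an arrival order with the following property. For every partition, some run with this order gives some agent a loss of $\Omega(n^{1/3})$.*

In the worst case, then, knowing the order gains a static designer only a constant factor.

#### A lower bound without ties

The proof of Theorem 1.2 uses agents who are indifferent between all parts. Some indifference is necessary: if there are no ties and the order is known, Round-Robin in that order has loss at most $1$. When the order is unknown, a polynomial loss persists without ties.

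**Theorem 1.3.** *For every sufficiently large $n$ there is an instance in which all item values lie in $[1/4,1]$, no agent values two distinct sets equally, and the following holds. For every partition, some arrival order gives some agent a loss of $\Omega((n/\log n)^{1/5})$.*

#### Where the exponent comes from

A part need not be good for everyone if somebody is certain to take it before it can be forced on anyone else. We call such a part *private*, and the other parts *public*. A private part can be tailored to its intended takers, so it can be smaller than average. The items saved go to the public parts.

View the valuations as points of a Euclidean space. If $k$ of them are pairwise $\rho$ apart, tailoring saves value of order $k\rho^2$. This gives every public part a bonus of order $k\rho^2/n$. Let $\beta$ be the best bonus obtainable in this way.

By the choice of $\beta$, the valuations have a $\rho$-net of size $O(\beta n/\rho^2)$ at every relevant scale $\rho$. Rounding along these nets costs $O((\beta n)^{1/4})$, in place of $O(\sqrt n)$. Up to constants, the loss is therefore
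$$\max_{\beta\ge0}\ \big((\beta n)^{1/4}-\beta\big)=\Theta(n^{1/3}).$$
The disagreement among agents that causes discrepancy also pays for part of it.

**Organization of the paper.** Section 2 collects tools and Section 3 discusses earlier work. Section 4 proves a rounding lemma, which Section 5 uses to prove Theorem 1.1. Sections 6 and 7 prove Theorems 1.2 and 1.3.

## 2 Preliminaries

We identify an additive function with its vector of item values and write $f(B)=\sum_{g\in B}f(g)$. The standard inner product and norm are $f\cdot h$ and $\|f\|_2$. We also use their scaled versions
$$\langle f,h\rangle=\frac{f\cdot h}{n},\qquad \|f\|^2=\langle f,f\rangle .$$
The all-ones vector is $\mathbf 1$. All implied constants are absolute. The algorithm relies on two published results.

**Proposition 2.1** (Lovett and Meka [LM15], rescaled to $[0,1]$). *Let $f_1,\dots,f_N\in\mathbb R^a$ and $y\in[0,1]^a$, and let $\lambda_1,\dots,\lambda_N\ge0$ satisfy $\sum_t e^{-\lambda_t^2/16}\le a/16$. For small $\delta>0$, a randomized algorithm with running time $\mathrm{poly}(a,N,1/\delta)$ finds, with probability at least $0.1$, a point $y'\in[0,1]^a$ such that $|f_t\cdot(y'-y)|\le\lambda_t\|f_t\|_2$ for all $t$, and at least $a/2$ coordinates of $y'$ are within $\delta$ of $\{0,1\}$.*

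The output can be checked, so we repeat each call until it succeeds.

**Proposition 2.2** (Awerbuch and Kleinberg [AK08]). *Given finitely many vectors in $\mathbb Q^n$, one can select at most $n$ of them in polynomial time so that every given vector is a linear combination of the selected ones with coefficients in $[-2,2]$.*

We call such a selection a *spanner*. The next lemma explains why private parts are harmless.

**Lemma 2.3.** *Suppose each part of a partition is labeled public or private, and $P^*$ is a public part. Suppose each private part has two owners, no agent owns two parts, and each owner strictly prefers her part to every other part except possibly $P^*$. Then in every run, each agent finds an available part that is public or owned by her.*

*Proof.* An owner who arrives while her part is available takes either that part or $P^*$. Only one agent can take $P^*$. So every available private part has an owner who has not yet picked.

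Suppose that when agent $i$ arrives, all available parts are private and none is hers. Each of them has an owner who comes after $i$, and these owners are distinct. This is impossible, because there is one more available part than there are agents after $i$. ∎

We allow the exception $P^*$ because a single very valuable item can make one part everybody's favorite.

## 3 Related work

Apart from its dynamic results, [GJSZ26] gives static guarantees for restricted valuations, such as those close to a common ranking. The general $O(\sqrt n)$ bound comes from the multicolor form [DS03] of Spencer's theorem [Spe85], applied to fair division by Manurangsi and Suksompong [MS22]. Lower bounds on multicolor discrepancy were proved using random set systems [CLS25] and repeated Hadamard matrices [MM26]. Our hard instances start from these two constructions. Treating the most valuable items separately to obtain PROP$d$ also follows [MS22, MM26].

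The closest upper-bound technique is that of Shekhovtsov, Sokolov, Cherniavskii and Kupavskii [SSCK26]. They exploit one-sided constraints in division among groups by making gifts to the groups that suffer most from rounding. In their setting each part is assigned to a prescribed group. In ours, the agents' own choices must determine who can receive which part.

It is classical that differing valuations allow a surplus over proportionality [DS61], and that linearly independent ones allow strict envy-freeness [Bar96]. Zeng and Psomas [ZP20] use strict preferences in a fractional allocation to absorb rounding noise. Our private parts are a form of the quadratic scoring rule [Bri50]. Our rounding combines recursive splitting [DS03] with partial coloring along a chain of nets, as in Matoušek [Mat95]. The main new step is to use the same nets both to bound the rounding error and to produce the surplus that offsets it.

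Finally, a run is a serial dictatorship over the parts. Section 7 uses top trading cycles [SS74, AS98] and an alternating-path argument. The latter is related to the work of Asinowski, Keszegh and Miltzow [AKM16] on which houses are used in Pareto optimal matchings.

## 4 Rounding when few vectors are long

In this section we round a nearly uniform fractional partition. The error on a vector is small if the vector is short or appears early in a given list. We begin with two parts.

**Lemma 4.1.** *Let $G$ be a set of items, $f_1,\dots,f_N\in[-1,1]^G$ and $p\in[0,1]^G$. In expected polynomial time one can find $z\in\{0,1\}^G$ such that, for all $t$,*
$$|f_t\cdot(z-p)|=O\Big(\min\big\{\sqrt t,\ t^{1/8}(1+\|f_t\|_2^2)^{3/8}\big\}\Big).$$

*Proof.* Start at $p$, with an inverse-polynomial $\delta\le 1/|G|$. Freeze a coordinate once it is within $\delta$ of $\{0,1\}$. While there are $a\ge32$ unfrozen coordinates, apply Proposition 2.1 to them. Take $\lambda_t=0$ for $t\le a/32$, and $\lambda_t=12(t/a)^{1/8}$ otherwise. This is allowed because
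$$\sum_t e^{-\lambda_t^2/16}\le \frac a{32}+a\int_0^\infty e^{-9y^{1/4}}\,dy=\frac a{32}+\frac{24a}{9^4}\le\frac a{16}.$$
At the end, round all coordinates to the nearest integer. This adds at most $33$ to each error.

A round contributes nothing to the error of $f_t$ if $a\ge32t$. Otherwise it contributes at most $12(t/a)^{1/8}\min\{\sqrt a,\|f_t\|_2\}$. The number $a$ at least halves in each round. Summing $t^{1/8}a^{3/8}$ over the rounds with $a<32t$ gives $O(\sqrt t)$. Splitting the sum at $a=1+\|f_t\|_2^2$ instead gives two geometric series, each of sum $O(t^{1/8}(1+\|f_t\|_2^2)^{3/8})$. ∎

**Lemma 4.2.** *Let $x_1,\dots,x_n\in[\frac1{2n},\frac2n]^G$ satisfy $\sum_jx_j=\mathbf 1$, and let $w_1,\dots,w_N\in[-1,1]^G$. In expected polynomial time one can find a partition $(P_1,\dots,P_n)$ of $G$ such that, for all $t$ and $j$,*
$$|w_t(P_j)-w_t\cdot x_j|=O\Big(\min\big\{\sqrt t,\ t^{1/8}(\|w_t\|^2+\sqrt t)^{3/8}\big\}\Big).$$

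*Proof.* Split $[n]$ recursively into halves that are as equal as possible. A child of a node $T\subseteq[n]$ has size between $|T|/3$ and $2|T|/3$. We give each node a set $G_T$ of items, starting with $G_{[n]}=G$, and output $P_j=G_{\{j\}}$.

Put $x_T=\sum_{j\in T}x_j$. For $j\in T$ and a vector $f$, define
$$F_T(f,j)=\sum_{g\in G_T}f(g)\frac{x_j(g)}{x_T(g)} .$$
This equals $f\cdot x_j$ at the root and $f(P_j)$ at the leaf $\{j\}$. The ratios $x_j(g)/x_T(g)$ lie in $[\frac1{4|T|},\frac4{|T|}]$.

Let $T$ have children $T'$ and $T''$, and let $T_j$ be the child containing $j$. Apply Lemma 4.1 on $G_T$ with $p=x_{T'}/x_T$ and the vectors
$$\frac{|T|}{12}\,f\,\frac{x_j}{x_{T_j}}\qquad\big(t\in[N],\ f\in\{w_t,w_t^2\},\ j\in T\big),$$
where all operations are coordinatewise. List them by increasing $t$. The vectors for $t$ then have positions at most $2t|T|$, and their entries are bounded in absolute value by those of $f$. Send the items with $z(g)=1$ to $T'$ and the others to $T''$. Then
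$$F_{T_j}(f,j)-F_T(f,j)=\pm\sum_{g\in G_T}f(g)\frac{x_j(g)}{x_{T_j}(g)}\big(z(g)-p(g)\big).\tag{1}$$

By the first bound of Lemma 4.1, (1) is $O(\sqrt{t/|T|})$. Its sum along any path from the root is thus $O(\sqrt t)$. Taking $f=w_t$ proves our first bound.

Now take $f=w_t^2$, and put $b_t=\|w_t\|^2+\sqrt t$. The same estimate gives $F_T(w_t^2,j)\le2\|w_t\|^2+O(\sqrt t)$. Hence $\sum_{g\in G_T}w_t(g)^2=O(|T|b_t)$ at every node. By the second bound of Lemma 4.1, for $f=w_t$ the quantity (1) is
$$O\big(|T|^{-1}(t|T|)^{1/8}(|T|b_t)^{3/8}\big)=O\big(|T|^{-1/2}t^{1/8}b_t^{3/8}\big).$$
Summing along the path to $\{j\}$ proves our second bound. ∎

## 5 When one partition must serve every order

In this section we prove Theorem 1.1. Throughout, $c=n^{1/3}$. Most of the work goes into the following statement.

**Lemma 5.1.** *There is a constant $K$ with the following property. Given $v_1,\dots,v_n\in[0,1]^G$, one can partition $G$, in expected polynomial time, into $n$ parts labeled public or private, and give the private parts disjoint pairs of owners, so that:*

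1. *every public part is worth at least $v_i(G)/n-Kc$ to every agent $i$;*
2. *every owner strictly prefers her part to all other parts.*

We may assume that $n$ exceeds a large constant. For smaller $n$, apply Lemma 4.2 to the valuations with $x_j=\mathbf 1/n$, and make all parts public.

**Algorithm overview.** There are three phases.

- **Reduction.** We distribute all but polynomially many items almost evenly. Only $O(\log^2 n)$ scales then remain relevant.
- **Nets.** At each scale we build a net of the valuations and a matching of nearby net points.
- **Tailoring and rounding.** The most profitable matching supplies the owners. We tailor a fractional partition to them and round it by Lemma 4.2.

### 5.1 Reducing the number of items

**Lemma 5.2.** *In polynomial time one can find $R\subseteq G$ with $|R|\le16n^4$, a partition $(Q_1,\dots,Q_n)$ of $G\setminus R$, and vectors $\xi_j\in[-\frac1{8n},\frac1{8n}]^R$ with $\sum_j\xi_j=0$, such that*
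$$v_i(Q_j)+\sum_{h\in R}v_i(h)\xi_j(h)=\frac{v_i(G\setminus R)}n\qquad\text{for all } i,j.$$

*Proof.* Let $a_g=(v_1(g),\dots,v_n(g))$. Repeat $16n^3$ times: compute a spanner of the vectors of the remaining items, and move the selected items to $R$. Every $g\notin R$ has a representation in each of these spanners. Averaging them gives $a_g=\sum_{h\in R}\lambda_{gh}a_h$ with $|\lambda_{gh}|\le1/(8n^3)$.

Consider the polytope of fractional partitions $(y_{jg})$ of $G\setminus R$ that satisfy $\sum_gy_{jg}a_g=\frac1n\sum_ga_g$ for all $j$. It contains the uniform partition. A vertex has at most $|G\setminus R|+n^2$ nonzero coordinates, so it splits at most $n^2$ items. Compute a vertex, and put each item $g$ into some $Q_j$ with $y_{jg}>0$. Set
$$\xi_j(h)=\sum_{g\notin R}\big(y_{jg}-1_{g\in Q_j}\big)\lambda_{gh}.$$
Only split items contribute, so $|\xi_j(h)|\le1/(8n)$. Clearly $\sum_j\xi_j=0$. Finally, $\sum_{g\in Q_j}a_g+\sum_h\xi_j(h)a_h=\sum_gy_{jg}a_g$, as required. ∎

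Until Section 5.4, all vectors are restricted to $R$. Call $X_1,\dots,X_n\in[\frac58,\frac{15}8]^R$ *admissible* if $\sum_jX_j=n\mathbf 1$. Given such vectors, we round $x_j=X_j/n+\xi_j$ by Lemma 4.2 to a partition $(P'_j)$ of $R$, and output $P_j=Q_j\cup P'_j$. Define the linear function $\mathrm{err}_j(f)=f(P'_j)-f\cdot x_j$. Then
$$v_i(P_j)=\frac{v_i(G\setminus R)}n+\langle v_i,X_j\rangle+\mathrm{err}_j(v_i).\tag{2}$$
It remains to choose the list of vectors for Lemma 4.2, and the $X_j$.

### 5.2 Nets and the rounding error

Let $\mu_i=\langle v_i,\mathbf 1\rangle\le16n^3$. Call agent $i$ *light* if $\mu_i<1$. For $\mu=1,2,4,\dots$, *class* $\mu$ consists of the agents with $\mu\le\mu_i<2\mu$. For these agents put $u_i=(\mu/\mu_i)v_i$, so that
$$u_i\in[0,1]^R,\qquad\langle u_i,\mathbf 1\rangle=\mu .$$
The distance between two agents of a class is $\|u_i-u_{i'}\|$. Its square is at most $\langle u_i+u_{i'},\mathbf 1\rangle=2\mu$. A set of agents is *$\rho$-separated* if all its pairwise distances are at least $\rho$.

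Define radii by $\rho_r^2=(5/4)^r\sqrt n$. In each nonempty class $\mu$, take a maximal $\rho_0$-separated set $S_0$. Give each agent outside $S_0$ a *parent* in $S_0$ at distance less than $\rho_0$. Then, for $r=0,1,\dots$ and while $|S_r|>1$, carry out *level* $(\mu,r)$:

1. Take a maximal family $\mathcal M_{\mu,r}$ of disjoint pairs in $S_r$, each at distance less than $\rho_{r+1}$.
2. The unmatched agents of $S_r$ are $\rho_{r+1}$-separated. Extend them to a maximal $\rho_{r+1}$-separated set $S_{r+1}\subseteq S_r$.
3. Give each agent of $S_r\setminus S_{r+1}$ a parent in $S_{r+1}$ at distance less than $\rho_{r+1}$. We say that these agents *leave* at this level. There are at most $2|\mathcal M_{\mu,r}|$ of them.

The last remaining agent is the *root* of the class. There are $O(\log n)$ classes, each with $O(\log n)$ levels. Call a level *rich* if its matching has at least $200$ pairs, and define
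$$\theta=\max_{(\mu,r)\text{ rich}}\frac{|\mathcal M_{\mu,r}|\,\rho_r^2}{\mu n},$$
with $\theta=0$ if no level is rich. This number controls both the rounding error and the surplus.

**Lemma 5.3.** *There is a constant $K_1$ such that any admissible $X_1,\dots,X_n$ can be rounded with*
$$|\mathrm{err}_j(v_i)|\le K_1\big(c+\sqrt{c\,\theta\mu_i}\big)\qquad\text{for all } i,j.$$

*Proof.* Associate one vector in $[-1,1]^R$ with each agent $i$. It is $v_i$ if she is light, $u_i$ if she is a root, and $u_i-u_{\mathrm{parent}(i)}$ otherwise. Divide these $n$ vectors into three types.

- Type I: roots, and agents who leave at a level that is not rich.
- Type II: agents who leave at a rich level.
- Type III: all other agents. These vectors have $\|w\|^2\le\sqrt n$.

Put $E_\mu=\max\{c,\sqrt{c\theta\mu}\}$. Give a type II vector from level $(\mu,r)$ the *key* $\kappa_{\mu,r}=E_\mu^4/\rho_r^2$, and sort type II by increasing key. List types I and II alternately, continuing with one when the other runs out. Append type III, and apply Lemma 4.2 to this list.

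There are $O(\log^2n)$ vectors of type I, so each has error $O(\log n)$. Each vector of type III has error $O(n^{1/8}n^{3/16})=O(n^{5/16})$.

For type II we may assume $\theta>0$. Put $y_\mu=\theta\mu/c$. Since $n=c^3$, we have $\theta\mu n/E_\mu^4=\min\{y_\mu,1/y_\mu\}$. By the definition of $\theta$, a rich level $(\mu,r)$ contributes at most
$$\frac{2\theta\mu n}{\rho_r^2}=2\kappa_{\mu,r}\min\{y_\mu,1/y_\mu\}$$
vectors. Within a class the keys lie on a geometric sequence of ratio $4/5$, so the distinct keys that are at most $\kappa$ sum to at most $5\kappa$. The $y_\mu$ lie on a geometric sequence of ratio $2$, so $\sum_\mu\min\{y_\mu,1/y_\mu\}\le4$. Hence at most $40\kappa$ vectors have key at most $\kappa$.

A type II vector $w$ from level $(\mu,r)$ therefore has position $t\le80\kappa_{\mu,r}$. It also satisfies $\|w\|^2+\sqrt t\le\rho_{r+1}^2+\sqrt n\le\frac94\rho_r^2$. Its error is
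$$O\big(\min\{\kappa_{\mu,r}^{1/2},\ \kappa_{\mu,r}^{1/8}\rho_r^{3/4}\}\big)=O\big(\min\{E_\mu^2/\rho_r,\ \sqrt{E_\mu\rho_r}\}\big).$$
The sum of this expression over $r$ is $O(E_\mu)$, as one sees by splitting at $\rho_r=E_\mu$.

Now let $i$ belong to class $\mu$. Following parents writes $u_i$ as the sum of the root's vector, at most one vector from each level, and at most one vector of type III. Thus
$$|\mathrm{err}_j(u_i)|=O(\log^2n+n^{5/16}+E_\mu)=O(E_\mu).$$
Passing to $v_i$ at most doubles the error. A light agent has error $O(n^{5/16})=O(c)$. ∎

### 5.3 Private parts pay for public parts

If $\theta=0$, take every $X_j=\mathbf 1$ and make all parts public. Lemma 5.1 then follows from (2) and Lemma 5.3.

Otherwise, fix a rich level $(\mu,r)$ attaining $\theta$. Write $\mathcal M=\mathcal M_{\mu,r}$, $k=|\mathcal M|$ and $\rho=\rho_r$. Then
$$\theta=\frac{k\rho^2}{\mu n},\qquad200\le k\le n/2 .$$
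For a pair $e=\{a,b\}\in\mathcal M$, let $z_e=(u_a+u_b)/2$ be its midpoint. We first discard a few pairs that lie too close to the center.

**Lemma 5.4.** *One can find $\mathcal F\subseteq\mathcal M$ with $|\mathcal F|\ge k/2$ such that the following holds for the mean $z$ of its midpoints. For all distinct $e,e'\in\mathcal F$ and $i\in e$,*
$$\|u_i-z_e\|^2\le\tfrac5{16}\rho^2,\quad\|u_i-z_{e'}\|^2\ge\tfrac{11}{16}\rho^2,\quad\|u_i-z\|^2\ge\tfrac6{16}\rho^2,\quad\|z_e-z\|^2\ge\tfrac1{16}\rho^2 .$$

*Proof.* The matched agents are $\rho$-separated, and partners have squared distance below $\frac54\rho^2$. This gives the first inequality. For any vector $y$,
$$\|y-z_{\{a,b\}}\|^2=\tfrac12\|y-u_a\|^2+\tfrac12\|y-u_b\|^2-\tfrac14\|u_a-u_b\|^2 .$$
Taking $y=u_i$ gives the second inequality. Taking $y=z$ shows that the third implies the fourth.

To obtain the third, let $\bar z$ be the mean of all $k$ midpoints. Suppose that $h\ge1$ matched agents satisfy $\|u_i-\bar z\|^2<\frac7{16}\rho^2$. Summing over these agents,
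$$\binom h2\rho^2\le\sum_{i<i'}\|u_i-u_{i'}\|^2\le h\sum_i\|u_i-\bar z\|^2<\tfrac7{16}h^2\rho^2 ,$$
so $h\le7$. Let $\mathcal F$ consist of the pairs that contain no such agent.

Each discarded midpoint is within $(\sqrt7+\sqrt5)\rho/4<\frac54\rho$ of $\bar z$. Therefore
$$\|z-\bar z\|\le\frac{7\cdot\frac54\rho}{193}<\frac{\sqrt7-\sqrt6}4\,\rho .$$
The third inequality follows from the triangle inequality. ∎

*Proof of Lemma 5.1.* For $e\in\mathcal F$ put $\alpha_e=(\|z_e\|^2-\|z\|^2)/(2\mu)$. Both squared norms lie in $[0,\mu]$, so $|\alpha_e|\le\frac12$. Define
$$\sigma=\frac1{4n}\sum_{e\in\mathcal F}\alpha_e=\frac1{8\mu n}\sum_{e\in\mathcal F}\|z_e-z\|^2 .$$
The first expression gives $\sigma\le1/16$. The second, with Lemma 5.4, gives $\sigma\ge\theta/256$.

Create one private part for each $e\in\mathcal F$, owned by the two agents of $e$. The other parts are public. Use the vectors
$$X_{\rm pub}=(1+\sigma)\mathbf 1,\qquad X_e=X_{\rm pub}+\tfrac14\big(z_e-z-\alpha_e\mathbf 1\big).$$
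Their entries lie in $[\frac58,\frac{23}{16}]$. Their sum over the $n$ parts is $n(1+\sigma)\mathbf 1-n\sigma\mathbf 1=n\mathbf 1$. So they are admissible, and we round them by Lemma 5.3.

*Public parts.* By (2), a public part is worth at least
$$\frac{v_i(G)}n+\frac{\theta\mu_i}{256}-K_1c-K_1\sqrt{c\theta\mu_i}\ \ge\ \frac{v_i(G)}n-(K_1+64K_1^2)\,c$$
to any agent $i$. The last step is the AM–GM inequality.

*Private parts.* For an agent $i$ of class $\mu$ and any $e\in\mathcal F$,
$$\langle u_i,X_e-X_{\rm pub}\rangle=\tfrac14\big(\langle u_i,z_e-z\rangle-\alpha_e\mu\big)=\tfrac18\big(\|u_i-z\|^2-\|u_i-z_e\|^2\big).$$
By Lemma 5.4, an owner's fractional part beats every other fractional part by at least $\rho^2/128$ under $u_i$, and hence also under $v_i$.

For an owner, $\theta\mu_i<2k\rho^2/n\le\rho^2$. Also $\rho\ge n^{1/4}=c^{3/4}$. Each of her rounding errors is thus at most $K_1(c+\sqrt c\,\rho)\le2K_1c^{-1/4}\rho^2$. For large $n$ this is less than $\rho^2/256$. By (2), her strict preference survives the rounding. ∎

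### 5.4 From values to items

*Proof of Theorem 1.1.* Assume $n\ge2$, and let $L=\lceil2Kc\rceil$. Run Round-Robin for $L$ rounds, or until no item is left: in each round, every agent in turn removes a most valuable remaining item. Let $D$ be the set of removed items, and $G=[m]\setminus D$. Let $\tau_i$ be agent $i$'s largest value for an item of $G$, or $0$ if $G$ is empty.

Apply Lemma 5.1 to $G$ with the valuations $v_i/\tau_i$, using the zero vector if $\tau_i=0$. At most $n/2$ parts are private. Add all of $D$ to one public part $P^*$.

The hypotheses of Lemma 2.3 now hold. Every public part, and any part owned by $i$, is worth at least $v_i(G)/n-Kc\tau_i$ to agent $i$. So in any run she takes a part $B$ worth at least this much.

Let $Z$ consist of her $2L$ most valuable items in $D$, or all of $D$ if it has fewer. Since $|D|\le nL$, we have $v_i(Z)\ge2v_i(D)/n$. Her own Round-Robin picks show that $v_i(Z)\ge L\tau_i\ge2Kc\tau_i$. Averaging these bounds,
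$$v_i(Z)\ge v_i(D)/n+Kc\tau_i .$$
If $B\ne P^*$, then $B$ and $Z$ are disjoint, and $v_i(B\cup Z)\ge\mathsf{PROP}_i$. If $B=P^*$, then $v_i(B)\ge v_i(P^*\setminus D)+v_i(Z)\ge\mathsf{PROP}_i$. In both cases $B$ is PROP$d$ for $d=2L$. ∎

## 6 Impossibility of a better static guarantee

In this section we prove Theorem 1.2.

**Construction and proof overview.** There are $k$ types of items, each with $\lfloor n/2\rfloor$ copies. Put $p=\lfloor n/2\rfloor/n\in[\frac13,\frac12]$. We describe a part $B$ by its vector $b\in\mathbb Z_{\ge0}^k$ of type counts. Integrality gives $\|b-p\mathbf 1\|_2\ge\sqrt k/3$.

There will be $N=1024k$ *active* agents. We choose them so that any part that is not much larger than average is bad for a constant fraction of them. The remaining agents then leave them only parts that are bad for one particular active agent.

**Lemma 6.1.** *There are $w_1,\dots,w_N\in\{\pm1\}^k$ such that, for every $b\in\mathbb Z^k_{\ge0}$ with $\sum_hb_h\le k$, at least $N/16$ indices $i$ satisfy $w_i\cdot(b-p\mathbf 1)\le-\sqrt k/6$.*

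*Proof.* Choose the $w_i$ independently and uniformly. For a fixed $b$, the variable $Y=w_i\cdot(b-p\mathbf 1)$ is symmetric, with $\mathbb EY^2\ge k/9$ and $\mathbb EY^4\le3(\mathbb EY^2)^2$. The Paley–Zygmund inequality gives $\Pr[Y^2\ge\mathbb EY^2/4]\ge3/16$. Hence $\Pr[Y\le-\sqrt k/6]\ge3/32$.

By Hoeffding's inequality, the claim fails for $b$ with probability at most $e^{-2N/32^2}=e^{-2k}$. There are $\binom{2k}k<e^{2k}$ choices of $b$, so a union bound completes the proof. ∎

*Proof of Theorem 1.2.* Take $k=\lfloor(n/2^{18})^{2/3}\rfloor$. Active agent $i$ values an item of type $h$ at $(1+w_i(h))/2$. The other $n-N$ agents value everything at zero and arrive first. For an active agent,
$$v_i(B)-\mathsf{PROP}_i=\tfrac12(|B|-pk)+\tfrac12\,w_i\cdot(b-p\mathbf 1).$$

Fix a partition. Call a part *small* if it has at most $pk+\sqrt k/12$ items, and note that this threshold is at most $k$. The average size is $pk$. By Markov's inequality, at least $n/(12\sqrt k)$ parts are small.

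By Lemma 6.1, each small part gives a loss of at least $\sqrt k/24$ to at least $N/16$ active agents. So some active agent $a$ has such a loss on at least $n/(192\sqrt k)\ge N$ parts. The first $n-N$ agents may take everything except $N$ of these parts. Agent $a$ then loses at least $\sqrt k/24=\Omega(n^{1/3})$. ∎

**Remark 6.2 (Mixed signs restore the square-root barrier).** Take $k=\lfloor n/2^{15}\rfloor$, and let active agent $i$ value type $h$ at $w_i(h)\in\{\pm1\}$. At least $n/2$ parts have at most $k$ items. By Lemma 6.1, some active agent loses at least $\sqrt k/6$ on at least $n/32\ge N$ parts. The same argument then forces a loss of $\Omega(\sqrt n)$. So Theorem 1.1 does not extend to values of both signs.

## 7 When no agent is ever indifferent

In this section we prove Theorem 1.3.

**Construction and proof overview.** Most agents care only about the size of a part. The others form chains of slowly changing valuations, each leading to a row of a Hadamard matrix. We show that the worst part that can be left to a size-minded agent can also be left to every agent on one of the chains.

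Let $k$ be a large power of two and $s=k/2$. Define
$$t_0=0,\qquad t_{\ell+1}=\min\Big\{\frac12,\ t_\ell+\frac{t_\ell}{2\sqrt k}+\frac1{2k}\Big\}.$$
Until the cap applies, $t_\ell+1/\sqrt k$ grows by a factor $1+1/(2\sqrt k)$ in each step. So the first $L$ with $t_L=\frac12$ is $O(\sqrt k\log k)$. Put $n'=2(k-1)L$, and take the largest $k$ with
$$3n'(s+1)<n.\tag{3}$$
Then $k=\Omega((n/\log n)^{2/5})$.

There are $k$ types of items, with $q$ copies each. Since $n\ge3k$, we can choose $q$ so that the average part size $\bar s=kq/n$ lies in $[s+\frac13,s+\frac23]$. Then $p=q/n$ lies in $[\frac12,\frac23]$.

Let $H$ be a $k\times k$ Hadamard matrix whose first row is all ones. Let $W$ consist of its other rows and their negatives, viewed as functions on items through their types. For $w\in W$ and $1\le\ell\le L$ there is an agent $(w,\ell)$ with *base valuation*
$$\hat v(B)=|B|+t_\ell\,w(B).$$
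The other $n-n'$ agents are *plain* and have $\hat v(B)=|B|$. Every base valuation has proportional share $\bar s$.

The actual valuations are $v(g)=\hat v(g)/2+\eta2^{-g}$ for $g\in[m]$, with a common, sufficiently small $\eta\in(0,\frac14)$. They take values in $[\frac14,1]$, have no ties between distinct sets, and preserve all strict base comparisons. It suffices to force a base loss of $\sqrt k/8$.

Fix a partition. If some part is empty, the last agent receives an empty part and has base loss $\bar s$. So assume that no part is empty. All preferences over parts are then strict. We use the following standard fact.

**Lemma 7.1.** *Suppose a set $A$ of agents is matched bijectively to a set $\mathcal N$ of parts, and each agent of $A$ prefers her match to every part outside $\mathcal N$. Then the agents of $A$, arriving first in a suitable order, take exactly $\mathcal N$.*

*Proof.* Let each agent of $A$ point to the agent matched to her favorite available part. The agents on a cycle have distinct favorites, and these are exactly the parts matched to the cycle. Let those agents arrive, remove them and their parts, and repeat. ∎

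Among all orders that end with a plain agent, choose one whose last part $B$ is worst for the plain agents. Let $a_0$ be its last agent, and let $\pi(i)$ be the part taken by agent $i$. Every $i\ne a_0$ prefers $\pi(i)$ to $B$.

Draw an arc $i\to j$ whenever $i$ prefers $\pi(j)$ to $B$. Let $S$ be the set of agents reachable from $a_0$, including $a_0$, and let $\mathcal N=\pi(S)$. By construction,
$$\text{every agent of }S\text{ prefers }B\text{ to every part outside }\mathcal N.\tag{4}$$

**Lemma 7.2.** *Every agent of $S$ receives $B$ under some order. The favorite part of every agent outside $S$ lies outside $\mathcal N$.*

*Proof.* Let $a\in S$, and take a simple path $a_0=i_0\to\dots\to i_r=a$. Match $i_h$ to $\pi(i_{h+1})$ for $h<r$, and match each agent $i$ off the path to $\pi(i)$. All agents other than $a$ now hold distinct parts that they prefer to $B$. By Lemma 7.1, some order leaves $B$ to $a$.

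Next, let $a\notin S$, and suppose her favorite part is $\pi(j)$ with $j\in S$. Match $a$ to $\pi(j)$. If $j\ne a_0$, match $j$ to $B$. Let the other agents of $S\setminus\{a_0\}$ keep their parts. By (4) and Lemma 7.1, the agents of $(S\setminus\{a_0\})\cup\{a\}$ can arrive first and take all of $\mathcal N$. If $a_0$ comes last, she gets a part outside $\mathcal N$. By (4) it is worse than $B$, contradicting the choice of $B$. ∎

*Proof of Theorem 1.3.* Under $\pi$, every plain agent holds at least $|B|$ items. By (3),
$$(n-n')|B|\le n\bar s\le n(s+\tfrac23)<(n-n')(s+1).$$
Thus $|B|\le s$. By (4) applied to $a_0$, every part outside $\mathcal N$ also has at most $s$ items.

If $\bar s-|B|>k/5$, agent $a_0$ already has the required loss. Otherwise, let $b$ be the vector of type counts of $B$. Orthogonality of the rows $H_h$ gives
$$\sum_{h=2}^k(H_h\cdot b)^2=k\|b-p\mathbf 1\|_2^2-(\bar s-|B|)^2\ge\frac{k^2}9-\frac{k^2}{25}>\frac{k^2}{16}.$$
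So some $w\in W$ has $w(B)\le-\sqrt k/4$.

We show by induction that $(w,\ell)\in S$ for every $\ell$, where $(w,0)$ denotes $a_0$. Suppose $(w,\ell)\in S$ and $(w,\ell+1)\notin S$. Let $B'$ be the favorite part of $(w,\ell+1)$. Its base value to her is at least the average $\bar s$. By Lemma 7.2, $B'\notin\mathcal N$. Hence $|B'|\le s$, and by (4) agent $(w,\ell)$ prefers $B$ to $B'$. Therefore
$$\begin{aligned}
\bar s&\le|B'|+t_{\ell+1}w(B')\\
&\le|B|+t_\ell w(B)+(t_{\ell+1}-t_\ell)s\\
&\le s-\frac{t_\ell\sqrt k}4+\Big(\frac{t_\ell\sqrt k}4+\frac14\Big)=s+\frac14 .
\end{aligned}$$
This contradicts $\bar s\ge s+\frac13$.

So $(w,L)\in S$, and by Lemma 7.2 some order gives her $B$. Its base value to her is $|B|+w(B)/2\le\bar s-\sqrt k/8$. Her actual loss is at least $\sqrt k/16-\eta=\Omega((n/\log n)^{1/5})$. ∎

## 8 Directions for future work

*Valuations without ties.* For an unknown order, Theorems 1.1 and 1.3 place the optimal exponent for this class between $1/5$ and $1/3$. We do not know its value.

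*A little rebundling.* How does the optimal loss decrease if the designer may rebundle a bounded number of times?

*Random arrivals.* Our lower bounds use carefully chosen orders. What can a fixed partition guarantee, with high probability, when the order is uniformly random?
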